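# A SHORT PROOF THAT ZONOID REGIONS DETERMINE AN INTEGRABLE DISTRIBUTION, WITH COUNTEREXAMPLES TO THE MULTIVARIATE TRIMMING TRANSFORM

Claude

*Autonomous unpublished manuscript*

Koshevoy and Mosler showed that a probability distribution in $\mathbb R^d$ with finite expectation is determined by its zonoid trimmed regions, even by those with $\alpha\le\frac12$ or those with $\alpha\ge\frac12$. A direct proof is given. It consists of an average and a differentiation in one real parameter, and it needs neither the Cramér–Wold theorem nor Fourier analysis. Their existence theorem for a trimming transform of compactly supported distributions is also examined. It holds for $d=1$ and is false for every $d\ge2$. For $d\ge5$ it fails for every compactly supported distribution that is not carried by a hyperplane.

## 1. Introduction

A multivariate distribution is often summarized by a nested family of central regions, and one wants to know whether the summary loses information. The halfspace regions of Tukey (1975) can lose it; see Nagy (2018). Koshevoy and Mosler (1997) introduced regions that do not.

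**DEFINITION 1.1.** Let $\mathscr M$ be the class of Borel probability measures $\mu$ on $\mathbb R^d$ with finite expectation $E(\mu)$. The *zonoid trimmed regions* of $\mu\in\mathscr M$ are

$$D_\alpha(\mu)=\Big\{\int xg(x)\,d\mu(x):\ g\text{ measurable},\ 0\le g\le\frac1\alpha,\ \int g\,d\mu=1\Big\},\qquad 0<\alpha\le1,$$

together with the closure $D_0(\mu)$ of their union.

For $\alpha>0$ these sets are bounded and convex. They decrease in $\alpha$, and $D_1(\mu)=\{E(\mu)\}$.

We take the main theorem of Koshevoy and Mosler (1997) to be their Theorem 5.6, by which either half of this family determines $\mu$. Their proof quotes the uniqueness theorem for lift zonoids from Koshevoy and Mosler (1998). The shortest route known to us first recovers the law of every univariate projection; see Kulik and Tymoshkevych (2012) and, for the underlying quantile formula, Molchanov and Turin (2021). It then invokes the theorem of Cramér and Wold (1936), which carries the multivariate difficulty and is usually deduced from the uniqueness theorem for characteristic functions.

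The proof given here omits these stages. A Gaussian average turns the regions directly into the function

$$(a,y)\mapsto\int\sqrt{a+\|x-y\|^2}\,d\mu(x).$$

Its $(d+1)$st derivative in $a$ is, up to a known factor, the density of a smoothed copy of $\mu$.

The closest earlier arguments are two Fourier-free proofs of the Cramér–Wold theorem. Walther (1997) builds a smoothing kernel from Gaussian averages of halfspace indicators, by a longer calculation. Lyons and Zumbrun (2018) average halfspaces to obtain mean distances. They then apply a power of the Laplacian, using Green's identity at the singularity and a reduction to odd dimensions. Averaging and smoothing are borrowed from these papers. The saving comes from differentiating in $a$, which involves no singularity and yields a kernel of constant sign at once. We also recall differentiation of norms with respect to parameters from elementary proofs that a zonoid determines its even generating measure [Choquet (1969), Neyman (1984)], and we claim no priority for that device.

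The other principal statement of Koshevoy and Mosler (1997) is their Theorem 8.1. It asserts that the zonoid regions of any compactly supported distribution are, at matching levels, the halfspace regions of a second distribution. We do not prove it as stated, because it is false for $d\ge2$. We know of no earlier correction.

Section 2 contains the whole proof of uniqueness and is independent of what follows. Section 3 proves the transform theorem for $d=1$ and refutes it for $d\ge2$, also for smooth densities. Section 4 gives examples. Section 5 shows that for $d\ge5$ no full-dimensional, compactly supported distribution has a transform.

As to notation, $t_+=\max(t,0)$, $\|\cdot\|$ is the Euclidean norm, and $\mathbb E$ is expectation over the random variables displayed. Halfspaces are closed. When $\mu$ is fixed, $\phi_\alpha(p)=\sup\{\langle p,z\rangle:z\in D_\alpha(\mu)\}$.

## 2. The uniqueness theorem

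**THEOREM 2.1** [Koshevoy and Mosler (1997), Theorem 5.6]. *Let $\mu,\nu\in\mathscr M$. If $D_\alpha(\mu)=D_\alpha(\nu)$ for all $\alpha\in(0,\frac12]$, or for all $\alpha\in[\frac12,1)$, then $\mu=\nu$.*

PROOF. We reconstruct $\mu$ from the given regions.

*Step 1. Reflection.* The set $\alpha D_\alpha(\mu)$ consists of the points $\int xf\,d\mu$ with $0\le f\le1$ and $\int f\,d\mu=\alpha$. Replacing $f$ by $1-f$ gives the symmetry also used in the original proof,

$$(1-\alpha)D_{1-\alpha}(\mu)=E(\mu)-\alpha D_\alpha(\mu),\qquad0<\alpha<1.\tag{2.1}$$

Thus $E(\mu)$ is a center of symmetry of $D_{1/2}(\mu)$, and a nonempty bounded set has at most one. So either half of the family determines $E(\mu)$, and then all regions.

*Step 2. Averaging.* For every affine function $\ell:\mathbb R^d\to\mathbb R$,

$$\sup\{\alpha\,\ell(z):0<\alpha\le1,\ z\in D_\alpha(\mu)\}=\int\ell_+\,d\mu.\tag{2.2}$$

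Indeed, the numbers on the left are the integrals $\int\ell f\,d\mu$ with $0\le f\le1$ and $\int f\,d\mu>0$. None exceeds the right side, and $f=\max(1_{\{\ell>0\}},\varepsilon)$ approaches it as $\varepsilon\downarrow0$.

Let $G$ be standard normal in $\mathbb R^{1+d}$, so that $\mathbb E\langle G,u\rangle_+=\|u\|/\sqrt{2\pi}$ for every $u$. For $a>0$ and $y\in\mathbb R^d$, insert $\ell(x)=\langle G,(\sqrt a,\,x-y)\rangle$ in (2.2) and take expectations. By Tonelli's theorem, the regions determine

$$F(a,y)=\int\big(a+\|x-y\|^2\big)^{1/2}\,d\mu(x).$$

*Step 3. Differentiation.* Each $a$-derivative of positive order of the integrand is bounded, uniformly in $x$, while $a$ stays away from zero. Hence

$$\frac{\partial^{d+1}F}{\partial a^{d+1}}(a,y)=c\int\big(a+\|x-y\|^2\big)^{-d-1/2}\,d\mu(x),\qquad c=\prod_{j=0}^d\Big(\frac12-j\Big)\ne0.$$

Since $2d+1>d$, there is a probability density on $\mathbb R^d$ of the form $\kappa(1+\|t\|^2)^{-d-1/2}$. Let $T$ have this density and be independent of $X\sim\mu$. Then $X+\sqrt a\,T$ has the density

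$$y\mapsto\frac\kappa c\,a^{(d+1)/2}\,\frac{\partial^{d+1}F}{\partial a^{d+1}}(a,y).\tag{2.3}$$

So the regions determine the law of $X+\sqrt a\,T$ for every $a>0$. As $a\downarrow0$ these vectors converge pointwise to $X$, and their laws converge weakly to $\mu$. □

The proof also gives an inversion formula: $\mu$ is the weak limit of the distributions with densities (2.3), where

$$F(a,y)=\sqrt{2\pi}\;\mathbb E\sup\big\{\alpha\langle G,(\sqrt a,\,z-y)\rangle:0<\alpha\le1,\ z\in D_\alpha(\mu)\big\}.$$

## 3. The trimming transform

For a probability measure $\nu$ and $\beta\in[\frac12,1]$, the quantile region $D^{qu}_\beta(\nu)$ is the intersection of all halfspaces $H$ with $\nu(H)\ge\beta$.

**DEFINITION 3.1.** A Borel probability measure $\nu$ is a *trimming transform* of $\mu\in\mathscr M$ if

$$D^{qu}_{1-\alpha/2}(\nu)=D_\alpha(\mu)\qquad\text{for all }\alpha\in[0,1].\tag{3.1}$$

This relation is preserved when the same invertible affine map is applied to both measures.

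Theorem 8.1 of Koshevoy and Mosler (1997) claims an injective map that assigns to every compactly supported $\mu$ a trimming transform with a unique median. Here a median is a point such that each hyperplane through it bounds two halfspaces of equal mass. Injectivity is automatic by Theorem 2.1, so the issue is existence. On the line their construction works.

**THEOREM 3.1.** *For $d=1$, every compactly supported $\mu$ has a trimming transform whose unique median is $E(\mu)$.*

PROOF. A point mass is its own transform, so assume that $\mu$ is not one. Let $Q$ be its quantile function, $U$ be uniform on $(0,1)$, and $X=Q(U)$. Put

$$l(\alpha)=\frac1\alpha\int_0^\alpha Q(s)\,ds,\qquad r(\alpha)=\frac1\alpha\int_{1-\alpha}^1Q(s)\,ds.$$

For $g$ as in Definition 1.1,

$$\mathbb E[Xg(X)]-l(\alpha)=\mathbb E\big[(X-Q(\alpha))\,(g(X)-\alpha^{-1}1_{\{U\le\alpha\}})\big]\ge0,$$

because the two factors never have opposite signs. Equality holds for $g(X)=\alpha^{-1}P(U\le\alpha\mid X)$. The upper end is treated alike, so $D_\alpha(\mu)=[l(\alpha),r(\alpha)]$. This includes $\alpha=0$ if $l$ and $r$ are extended by continuity.

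Set $R(u)=l(2u)$ for $u\le\frac12$ and $R(u)=r(2-2u)$ for $u\ge\frac12$, and let $\nu$ be the law of $R(U)$. Since $R$ is continuous and nondecreasing on $[0,1]$, we have $D^{qu}_\beta(\nu)=[R(1-\beta),R(\beta)]$. This is (3.1).

As $Q$ is not constant, $R(u)=E(\mu)$ only at $u=\frac12$. Hence $E(\mu)$ is a median. Every median lies in $D^{qu}_{1/2}(\nu)$, since $\nu((-\infty,t])\ge\frac12$ forces $t\ge R(\frac12)$ and $\nu([t,\infty))\ge\frac12$ forces $t\le R(\frac12)$. So the median is unique. □

The negative results rest on the following lemma. None of them assumes that $\nu$ has a median.

**LEMMA 3.1.** *Let $\nu$ be a trimming transform of $\mu\in\mathscr M$, where $E(\mu)=0$.*

(i) *$\nu(D_0(\mu))=1$.*

(ii) *If a halfspace $H$ meets $D_\alpha(\mu)$, then $\nu(H)\ge\alpha/2$.*

(iii) *For $p\ne0$ and $0<\varepsilon<1$,*

$$\nu\{y:-\varepsilon\phi_\varepsilon(p)<\langle p,y\rangle<\varepsilon\phi_\varepsilon(-p)\}\le\varepsilon,\tag{3.2}$$

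$$\nu\{y:-\varepsilon\phi_\varepsilon(p)<\langle p,y\rangle<0\}\le\varepsilon/2.\tag{3.3}$$

PROOF. (i) The support of $\nu$ lies in every halfspace of mass one, hence in $D_1^{qu}(\nu)=D_0(\mu)$.

(ii) Suppose that $H=\{y:\langle p,y\rangle\ge t\}$ has mass less than $\alpha/2$. Then for some $s<t$ the halfspace $\{y:\langle p,y\rangle\le s\}$ has mass at least $1-\alpha/2$. It misses $H$, and by (3.1) it contains $D_\alpha(\mu)$.

(iii) Choose $z\in D_\varepsilon(\mu)$ with $\langle p,z\rangle\ge(1-\varepsilon)\phi_\varepsilon(p)$, taking $z=0$ if $\phi_\varepsilon(p)=0$. By (2.1), $-\varepsilon z/(1-\varepsilon)\in D_{1-\varepsilon}(\mu)$. Thus (ii) gives

$$\nu\{y:\langle p,y\rangle\le-\varepsilon\phi_\varepsilon(p)\}\ge(1-\varepsilon)/2.$$

This bound for $p$ and $-p$ yields (3.2). Also $\nu\{y:\langle p,y\rangle\ge0\}\ge\frac12$, by (ii) with $\alpha=1$, and (3.3) follows. □

By (3.2), a transform can put little mass near a hyperplane through the mean. By (i) and (ii), it must put mass near each vertex of a data set. In two or more dimensions one hyperplane passes through both points.

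**THEOREM 3.2.** *Let $d\ge2$, and let $X$ have finite support not contained in a line. There is $\delta>0$ such that the law of $X+W$ has no trimming transform whenever $W$ is independent of $X$, $\mathbb EW=0$ and $\|W\|\le\delta$.*

PROOF. Assume $\mathbb EX=0$. Let $b$ be the least mass of an atom of $X$, and let $v$ be a vertex of the convex hull $K$ of the atoms. Choose $q$ such that $v$ is the only maximizer of $\langle q,\cdot\rangle$ on $K$.

The atoms are not all multiples of $v$, so there is $p\perp v$ such that $\langle p,X\rangle$ is not almost surely zero. Since its mean is zero, there are atoms $x_-,x_+$ with $\langle p,x_-\rangle<0<\langle p,x_+\rangle$. Put $\varepsilon=b/3$ and

$$S=\{y:-\varepsilon\langle p,x_+\rangle<\langle p,y\rangle<-\varepsilon\langle p,x_-\rangle\},$$

$$C_\delta=\{y:\operatorname{dist}(y,K)\le\delta,\ \langle q,y\rangle\ge\langle q,v\rangle\}.$$

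The open slab $S$ contains $v$, and the compact caps $C_\delta$ decrease to $\{v\}$ as $\delta\downarrow0$. Fix $\delta>0$ with $C_\delta\subset S$.

Suppose that the law $\mu$ of $X+W$ has a transform $\nu$. Every atom $x$ of $X$ belongs to $D_b(\mu)\subset D_\varepsilon(\mu)$: the choice

$$g(X+W)=P(X=x\mid X+W)/P(X=x)$$

is admissible and gives the point $\mathbb E(X+W\mid X=x)=x$. Hence (3.2) implies $\nu(S)\le b/3$. On the other hand, $D_0(\mu)$ lies in the closed convex set $\{y:\operatorname{dist}(y,K)\le\delta\}$, which carries $\mu$. Parts (i) and (ii) of Lemma 3.1 therefore give $\nu(C_\delta)\ge b/2$, a contradiction. □

The choice $W=0$ covers all noncollinear empirical distributions. If $W$ has a $C^\infty$ density, we obtain counterexamples with compactly supported $C^\infty$ densities.

The published proof seeks a measure whose projections are the univariate transforms of the projections of $\mu$. This requires their $k$th moments to be polynomials in the direction $p$. The moments are written there as $\int\langle p,x\rangle^k\,dG(x)$, for a distribution function $G$ built from a copula. But $G$ is chosen after $p$ and depends on it, so polynomial dependence does not follow.

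## 4. Examples

**1.** Let $\mu$ be uniform on the three points $(0,2)$, $(1,-1)$ and $(-1,-1)$, and suppose that $\nu$ is a transform. The halfplane $\{y_2\ge2\}$ meets the triangle $D_0(\mu)$ only in $(0,2)\in D_{1/3}(\mu)$. So $\nu\{(0,2)\}\ge\frac16$.

The weights $(\frac38,\frac38,\frac14)$ and $(\frac38,\frac14,\frac38)$ show that $(\pm\frac18,\frac18)\in D_{8/9}(\mu)$. So each of $\{y_1\ge\frac18\}$ and $\{y_1\le-\frac18\}$ has $\nu$-mass at least $\frac49$. These three sets are disjoint, yet $\frac16+\frac49+\frac49=\frac{19}{18}$.

**2.** Let $\mu$ be uniform on the unit sphere in $\mathbb R^3$, or the orthogonal projection of that law to $\mathbb R^2$. By Archimedes' theorem, its projection in any unit direction is uniform on $[-1,1]$. Both $D_\alpha(\mu)$ and $D^{qu}_{1-\alpha/2}(\mu)$ are then the centered ball of radius $1-\alpha$. Thus $\mu$ is its own transform.

## 5. Five or more dimensions

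Example 2 suggests that a regularity or symmetry assumption might save the transform. For full-dimensional, compactly supported laws in high dimensions, none can. The obstruction resembles the one for relative width measures in Gardner (1988): the slab bounds (3.3) leave room for too little mass.

We use two published results.

(J) [John (1948).] Every origin-symmetric convex body in $\mathbb R^d$ has an invertible linear image that lies in the unit ball and contains unit vectors $u_1,\dots,u_m$ such that, for some $c_i>0$, $\sum c_i\langle u_i,p\rangle^2=\|p\|^2$ for all $p$. In particular, $\sum c_i=d$.

(BL) [Brascamp and Lieb (1976), in the form of Ball (1989).] For such $u_i,c_i$ and every integrable $f\ge0$ on $\mathbb R$,

$$\int_{\mathbb R^d}\prod_if(\langle u_i,p\rangle)^{c_i}\,dp\le\Big(\int_{\mathbb R} f\Big)^d.$$

**THEOREM 5.1.** *Let $d\ge5$. If the support of $\mu$ is compact and not contained in a hyperplane, then $\mu$ has no trimming transform.*

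PROOF. Suppose that $\nu$ is a transform, and assume $E(\mu)=0$. Write $K=D_0(\mu)$ and $\phi=\phi_0$, so that $\phi_\varepsilon\uparrow\phi$ as $\varepsilon\downarrow0$. For $p\ne0$ the set $\{x:\langle p,x\rangle>0\}$ has positive $\mu$-mass, and its centroid lies in $D_\varepsilon(\mu)$ for small $\varepsilon$. Hence $\phi(p)>0$, and (3.2) gives $\nu\{0\}=0$.

After a linear map, the convex body $\operatorname{conv}(K\cup-K)$ is in the position (J). Its support function is $\psi(p)=\max(\phi(p),\phi(-p))$, and $0<\|y\|\le1$ for $\nu$-almost all $y$. Let $G$ now be standard normal in $\mathbb R^d$, and let $\gamma$ be the density of a standard normal variable $N$. We derive incompatible bounds on $\mathbb E[1/\psi(G)]$, which is finite because $\psi$ is a norm and $d\ge2$.

*Step 1. The lower bound.* For an integer $n\ge1$ and $p\ne0$, set

$$\chi(p)=\frac{\phi(p)^{n-1}}{\phi(p)^n+\phi(-p)^n},\qquad\text{so that}\quad\chi(p)\phi(p)+\chi(-p)\phi(-p)=1.$$

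Put $p=G$ in (3.3), multiply by $\chi(G)/\varepsilon$ and take expectations. This gives $\int I_\varepsilon\,d\nu\le\frac12\mathbb E\chi(G)$, where

$$I_\varepsilon(y)=\varepsilon^{-1}\,\mathbb E\big[\chi(G)\,1\{-\varepsilon\phi_\varepsilon(G)<\langle G,y\rangle<0\}\big].$$

For $y\ne0$, write $e=y/\|y\|$ and $G=G_y-Ne$, with $G_y\perp y$ independent of $N$. The substitution $N=\varepsilon s$ yields

$$I_\varepsilon(y)=\mathbb E\int_0^\infty\chi(G_y-\varepsilon se)\,1\{s\|y\|<\phi_\varepsilon(G_y-\varepsilon se)\}\,\gamma(\varepsilon s)\,ds.$$

The functions $\phi_\varepsilon$ are 1-Lipschitz, so $\phi_\varepsilon(G_y-\varepsilon se)\to\phi(G_y)$. Also $G_y\ne0$ almost surely. Fatou's lemma and the symmetry of $G_y$ give

$$\liminf_{\varepsilon\downarrow0}I_\varepsilon(y)\ge\frac{\mathbb E[\chi(G_y)\phi(G_y)]}{\sqrt{2\pi}\,\|y\|}=\frac1{2\sqrt{2\pi}\,\|y\|}.$$

A second use of Fatou's lemma shows that $\mathbb E\chi(G)\ge1/\sqrt{2\pi}$. The sum $\chi(p)+\chi(-p)$ is at most $2/\psi(p)$ and tends to $1/\psi(p)$ as $n\to\infty$. By dominated convergence,

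$$\mathbb E[1/\psi(G)]\ge\sqrt{2/\pi}>0.79.\tag{5.1}$$

*Step 2. The upper bound.* We have $\psi(p)\ge\max_i|\langle u_i,p\rangle|$. As in Schechtman and Schmuckenschläger (1995), apply (BL) to $f=\gamma1_{[-t,t]}$ to obtain

$$P(\psi(G)\le t)\le P(|N|\le t)^d.$$

Put $w_k=1-e^{-2kt^2/\pi}$. The square $[-t,t]^2$ has no more Gaussian mass than the centered disc of equal area, so $P(|N|\le t)^2\le w_1$ [Pólya (1949)]. Since $d\ge5$,

$$P(\psi(G)\le t)\le w_1^{5/2}\le\tfrac12(w_1^2+w_1^3)=\tfrac12(5w_1-4w_2+w_3).$$

Integration by parts gives $\int_0^\infty w_k\,t^{-2}\,dt=\sqrt{2k}$. Therefore

$$\mathbb E\frac1{\psi(G)}=\int_0^\infty P(\psi(G)\le t)\,\frac{dt}{t^2}\le\frac{5\sqrt2-8+\sqrt6}2<0.77,$$

which contradicts (5.1). □

By Example 2, Theorem 5.1 does not extend to $d=2$ or $d=3$. We do not know whether it extends to $d=4$.
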